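# Expressivity and Trainability of the Fourier Neural Operator: A Short Proof by Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the exponential expressivity theorem of Koshizuka, Fujisawa, Tanaka and Sato for the random Fourier neural operator (FNO). The covariance map of the FNO is that of a densely connected network followed by an orthogonal projection. Its Jacobian is therefore a multiple of this projection plus a rank-one trace term, and all eigenvectors can be read off at once. The same projection gives their trainability theorem. The printed expressivity theorem needs two corrections, one to a constant and one to the residual component. We prove the corrected statement for every mode cutoff and show by example that both corrections are necessary. The edge of chaos initialization is unaffected.

## 1 Introduction

Neural operators are widely used as surrogates for solvers of partial differential equations, and the Fourier neural operator (FNO) of Li et al. (2021) is a standard choice. Koshizuka et al. (2024), cited below as KFTS, described how a wide random FNO propagates signals. Their main result, Theorem 3.4, diagonalizes the linearized dynamics of the spatial covariance near a fixed point. Their Theorem 3.5 does the same for gradients.

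The proof of the main result uses four technical lemmas: a Taylor expansion of Gaussian integrals in two cases, an entrywise Jacobian with a rank bound, and two verifications of eigenvectors by multiple trigonometric sums. We know of no other proof.

In this study, we replace these computations by the identity

$$
JE=\chi_{c^*}\,PE+\chi_\kappa\,\frac{\operatorname{Tr}E}{N}\,\psi .
$$

Here $J$ is the Jacobian, $P$ is the orthogonal projection onto the retained cosine modes, and $\psi$ is a fixed matrix in the range of $P$. The identity holds because a cosine matrix has a constant diagonal and constant row sums. It shows that $\psi$ and all traceless matrices in the range of $P$ are eigenvectors. No rank argument, case distinction or trigonometric verification is needed.

The identity also shows that the theorem is false as literally printed. The constant $\chi_\kappa$ in KFTS contains a spurious summand, and a residual with nonzero trace is in general not annihilated. We prove the theorem with these two points repaired. Our argument also gives the printed eigenvectors and eigenvalues for the linear map that KFTS write down.

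## 2 Background

### 2.1 Fourier Neural Operators

A Fourier layer transforms each channel to frequency space, keeps the lowest $K$ modes, mixes the channels mode by mode, and transforms back. Each pair of channels is thus joined by a circulant matrix. The theorems of KFTS concern a simplified one-dimensional FNO without the pointwise dense branch, and we use the same model. In related work, Kim (2025) derived kernel recursions and criticality conditions for FNOs by effective field theory.

### 2.2 Mean-field Theory for Neural Networks

For a wide densely connected network (DCN) with activation $\phi$, Poole et al. (2016) and Schoenholz et al. (2017) studied the covariance map

$$
\mathcal G(\Sigma)=\sigma^2\,\mathbb E_{h\sim\mathcal N(0,\Sigma)}\big[\phi(h)\phi(h)^\top\big]+\sigma_b^2\,\mathbf 1\mathbf 1^\top
$$

and its convergence rates $\chi_{q^*}$ and $\chi_{c^*}$.

The closest precedent for our method is Xiao et al. (2018). They wrote the covariance map of a convolutional network as $\mathcal G$ followed by a linear averaging operator, and they computed the derivative of $\mathcal G$ in their Lemma B.2. Yang et al. (2019) studied linear maps with the shape of this derivative, called diagonal-off-diagonal semidirect operators, and composed them with the centering projection of batch normalization. We borrow the idea of such a factorization. We differentiate $\mathcal G$ by the formula of Price (1958), for which we include the standard proof by Gaussian interpolation. What we add is that for the FNO the averaging operator is an orthogonal projection that collapses all the diagonal contributions to one trace.

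## 3 A mean-field theory for FNO by projection

Section 3.1 fixes the model, Section 3.2 states the results, and Section 3.3 compares them with the printed statements. The proofs are in Appendices A and B.

### 3.1 Problem setting

Let the spatial size $N\ge2$ be even, let $D$ be the width, and let $1\le K\le N/2+1$. For $0\le k\le N/2$ and $0\le\alpha,\beta<N$, put

$$
c_k=2-\delta_{k,0}-\delta_{k,N/2},\qquad
\theta^{(k)}_{\alpha,\beta}=\frac{2\pi k}{N}(\alpha-\beta),\qquad
C_k=\big(\cos\theta^{(k)}_{\alpha,\beta}\big),\qquad
S_k=\big(\sin\theta^{(k)}_{\alpha,\beta}\big).
$$

Keeping only the $k$-th Fourier mode of a vector amounts to multiplying it by $(C_k+\sqrt{-1}\,S_k)/N$. In real form, the simplified FNO of KFTS is therefore

$$
H^{(\ell)}_{:,d}=\sum_{i=1}^{D}T^{(\ell)}_{i,d}\,\phi\big(H^{(\ell-1)}_{:,i}\big)+b^{(\ell)}_d\mathbf 1,
\qquad
T^{(\ell)}_{i,d}=\frac1N\sum_{k=0}^{K-1}\sqrt{2c_k}\,\big(\Theta^{(\ell,k)}_{i,d}C_k-\Xi^{(\ell,k)}_{i,d}S_k\big).
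\tag{1}
$$

All parameters are independent. The weights have law $\mathcal N(0,\sigma^2/(2D))$ with $\sigma>0$, and the biases have law $\mathcal N(0,\sigma_b^2)$. The mean-field *iterated map* $\mathcal C$ sends $\Sigma$ to the covariance of a column of $H^{(\ell)}$ when the columns of $H^{(\ell-1)}$ have law $\mathcal N(0,\Sigma)$.

The theorem involves Gaussian expectations of $\phi''$. We accordingly take $\phi\in C^2$, with $\phi,\phi',\phi''$ of at most exponential growth. This includes Tanh. ReLU is treated in Appendix C.

We use the inner product $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, for which $\langle C_k,C_s\rangle=\delta_{k,s}N^2/c_k$. The orthogonal projection onto $V=\operatorname{span}\{C_0,\dots,C_{K-1}\}$ is

$$
PA=\frac1{N^2}\sum_{k=0}^{K-1}c_k\langle A,C_k\rangle\,C_k .
\tag{2}
$$

Write $U=C_0=\mathbf 1\mathbf 1^\top$ and $\tau(A)=\operatorname{Tr}(A)/N$. Then

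$$
PI=\frac1N\sum_{k=0}^{K-1}c_kC_k,\qquad \rho:=\tau(PI)=\frac1N\sum_{k=0}^{K-1}c_k .
$$

Since $\|PI\|^2=\rho\|I\|^2$, the conditions $I\in V$, $\rho=1$ and $K=N/2+1$ are equivalent.

### 3.2 Expressivity and trainability of FNO

We begin with the relation between the FNO and the DCN.

**Lemma 3.1 (Iterated map).** $\mathcal C=P\circ\mathcal G$.

The quantity $N^{-2}\langle xx^\top,C_k\rangle$ is the squared modulus of the $k$-th normalized Fourier coefficient of $x$. Hence $P\circ\mathcal G$, written entrywise, is exactly the iterated map of KFTS.

Next, consider covariance matrices of the form

$$
\Sigma^*=q^*(1-c^*)I+q^*c^*U,
\tag{3}
$$

with the convention that $c^*=1$ if $q^*=0$.

**Lemma 3.2 (Fixed points).** *The matrix (3) is fixed by $\mathcal C$ if and only if it is fixed by $\mathcal G$ and either $c^*=1$ or $K=N/2+1$.*

The fixed point constructed by KFTS has $c^*=1$. Their formulas are written for general $c^*$, so we allow every fixed point of the form (3).

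**Definition 3.3.** For $h\sim\mathcal N(0,\Sigma^*)$, set

$$
\chi_{q^*}=\sigma^2\mathbb E\big[\phi'(h_0)^2+\phi''(h_0)\phi(h_0)\big],\qquad
\chi_{c^*}=\sigma^2\mathbb E\big[\phi'(h_0)\phi'(h_1)\big],\qquad
\chi_\kappa=\sigma^2\mathbb E\big[\phi''(h_0)\phi(h_1)\big],
$$

$$
\gamma=\chi_\kappa+\chi_{c^*}-\chi_{q^*},\qquad
\chi=\rho\,\chi_{q^*}+(1-\rho)(\chi_\kappa+\chi_{c^*}),
$$

$$
\psi=U-\frac{\gamma}{\chi_\kappa}PI,\qquad
\psi^{(k)}=C_k-\frac1\rho PI\quad(1\le k<K).
$$

We read $\gamma/\chi_\kappa$ as $0$ when $\gamma=0$. Otherwise we assume $\chi_\kappa\ne0$, as KFTS do implicitly. Appendix C removes this assumption.

**Theorem 3.4 (Exponential expressivity).** *Let $\Sigma^*$ be a fixed point of $\mathcal C$ of the form (3). As $E\to0$ with $\Sigma^*+E$ positive semidefinite, we have $\mathcal C(\Sigma^*+E)=\Sigma^*+JE+o(\|E\|)$, where*

$$
JE=\chi_{c^*}PE+\chi_\kappa\,\tau(E)\,\psi .
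\tag{4}
$$

*Let $E^{(0)}=\epsilon\psi+\sum_{k=1}^{K-1}\epsilon_k\psi^{(k)}+e$ with $e\perp V$. For every $\ell\ge1$, the linearized deviation $E^{(\ell)}=J^\ell E^{(0)}$ is*

$$
E^{(\ell)}=\chi^\ell\epsilon\,\psi+\sum_{k=1}^{K-1}\chi_{c^*}^\ell\epsilon_k\,\psi^{(k)}+\chi^{\ell-1}\chi_\kappa\,\tau(e)\,\psi .
\tag{5}
$$

*In particular:*

1. *If $K=N/2+1$, then $\chi=\chi_{q^*}$, $\psi^{(k)}=C_k-I$ and $\tau(e)=0$.*
2. *If $c^*=1$, then $\chi=\chi_{q^*}$ and $\psi=U$, for every $K$.*

The matrices $PI,\psi^{(1)},\dots,\psi^{(K-1)}$ span $V$, so the $\psi^{(k)}$ form a basis of its traceless part. Adding $\psi$ gives a basis of $V$ whenever $\tau(\psi)\neq0$, which always holds at $c^*=1$. KFTS take this linear independence for granted, and under it $e\perp V$ is exactly their hypothesis on $e$. By the chain rule, the deviation under the nonlinear map is $E^{(\ell)}+o(\|E^{(0)}\|)$ at each fixed depth.

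Finally, we turn to backpropagation. Let $g^{(\ell)}$ be the gradient of the loss with respect to $H^{(\ell)}$, and let $\tilde\Sigma^{(\ell)}=\mathbb E[g^{(\ell)}_{:,d}\,g^{(\ell)\top}_{:,d}]$ be the common second moment of its columns. We adopt the mean-field model used by KFTS. In it, the columns of $H^{(\ell)}$ have law $\mathcal N(0,\Sigma^*)$, and $H^{(\ell)}$, $g^{(\ell+1)}$ and the weights of layer $\ell+1$ are treated as independent.

**Theorem 3.5 (Trainability).** *Let $\tilde\Sigma^{(L)}=\sum_{k=0}^{K-1}\tilde\epsilon_kC_k+\tilde e$ with $\tilde e\perp V$. If $c^*=1$, then for $\ell<L$,*

$$
\tilde\Sigma^{(\ell)}=\sum_{k=0}^{K-1}\chi_{c^*}^{L-\ell}\,\tilde\epsilon_k\,C_k .
$$

*If $c^*<1$, the right side has the additional term $(\chi_1^{L-\ell}-\chi_{c^*}^{L-\ell})(\sum_k\tilde\epsilon_k)I$, where $\chi_1=\sigma^2\mathbb E[\phi'(h_0)^2]$.*

At $c^*=1$ this is the trainability theorem of KFTS without change, and it gives their initialization rule $\chi_{c^*}=1$.

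### 3.3 Comparison with the printed statement

The expressions for $\chi$, $\psi$ and $\psi^{(k)}$ in Definition 3.3 are those of KFTS. Their simplification $\psi=U$ for full modes is valid exactly when $\gamma=0$, as it is at $c^*=1$. There are two corrections.

**The constant $\chi_\kappa$.** KFTS use $\chi_\kappa+c^*\chi_{c^*}$ in place of our $\chi_\kappa$. Their expansion takes the perturbed variance to be $q=q^*+E_{\beta,\beta}$ and the perturbed correlation to be $c^*+E_{\beta,\beta'}/q$. The covariance then moves by $E_{\beta,\beta'}+c^*E_{\beta,\beta}$ rather than $E_{\beta,\beta'}$, which produces the extra summand.

Our derivation of (5) from (4) treats the three constants as arbitrary numbers. With the printed constant, (4) is the linear map in Appendix A of KFTS, and (5) holds for that map with the printed $\chi$ and $\psi$. In general, however, that map is not the derivative of $\mathcal C$.

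**The residual $e$.** KFTS omit the last term of (5). They infer $Je=0$ from $\operatorname{rank}J\le K$, but the kernel of $J$ need not be orthogonal to its range. Their form of the expansion is correct in each of the following situations.

- There is no truncation, or more generally $\operatorname{Tr}e=0$.
- The initial covariance is the output of a Fourier layer. It then lies in $V$, so $e=0$.
- The residual is chosen in $\ker J$ instead of $V^\perp$. For $\chi\ne0$, this just replaces $\epsilon$ by $\epsilon+\chi_\kappa\tau(e)/\chi$.

## 4 Examples

In this section, we show that neither correction can be dropped. Let $2\le K\le N/2$, so that $\rho<1$.

**Linear activation.** Take $\phi(x)=x$ and $\sigma^2=\sigma_b^2=1/2$. Then $\mathcal C(\Sigma)=\frac12P\Sigma+\frac12U$ and $\Sigma^*=U$, so every deviation in $V$ is halved exactly at each layer. The printed constants all equal $1/2$. They give the eigenvector $U-PI\in V$ with eigenvalue $1-\rho/2>1/2$. The printed rate is therefore wrong for the covariance $(1-t)U+t\,PI$ with $0<t<1$, although here $e=0$.

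**Tanh activation.** Take a fixed point $q^*U$ with $q^*>0$, which exists whenever $\sigma_b>0$. Let $E^{(0)}=e=tC_{N/2}$ with $t>0$. This matrix is positive semidefinite and orthogonal to $V$, so the printed theorem predicts $E^{(1)}=0$. In fact,

$$
E^{(1)}=t\chi_\kappa U,\qquad \chi_\kappa=-2\sigma^2\,\mathbb E\big[\tanh^2(h_0)\operatorname{sech}^2(h_0)\big]<0 .
$$

The linear map of KFTS does not annihilate $e$ either. It returns $t(\chi_{q^*}U-\chi_{c^*}PI)$, whose $C_1$ coefficient is nonzero.

## 5 Conclusion

In this study, we derived the forward and backward mean-field dynamics of the FNO from one orthogonal projection. At the fully correlated fixed point, truncation determines which modes survive, while the rates $\chi_{q^*}$ and $\chi_{c^*}$ are those of the DCN for every cutoff.

Our results have the same scope as those of KFTS. They concern the mean-field model at initialization and do not address finite width or the course of training.

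## A Proof of Theorem 3.4

*Proof.* **Differentiate.** Apply Price's formula (Lemma A.1 below) to $f(h)=\sigma^2\phi(h_\alpha)\phi(h_\beta)$. The coordinates of $h\sim\mathcal N(0,\Sigma^*)$ are exchangeable. To first order, the $(\alpha,\beta)$ entry of $\mathcal G$ therefore changes by

$$
\chi_{q^*}E_{\alpha,\alpha}\quad(\alpha=\beta),\qquad
\chi_{c^*}E_{\alpha,\beta}+\tfrac12\chi_\kappa(E_{\alpha,\alpha}+E_{\beta,\beta})\quad(\alpha\ne\beta).
$$

With $v$ the vector of diagonal entries of $E$, this reads

$$
\mathcal G(\Sigma^*+E)-\mathcal G(\Sigma^*)=\chi_{c^*}E+\tfrac12\chi_\kappa(v\mathbf 1^\top+\mathbf 1v^\top)-\gamma\operatorname{Diag}(v)+o(\|E\|).
\tag{6}
$$

**Project.** By Lemma 3.1, we obtain $J$ by applying $P$ to (6). Each $C_k$ is symmetric, with a constant diagonal and constant row sums. Its inner products with $v\mathbf 1^\top$, $\mathbf 1v^\top$ and $\operatorname{Diag}(v)$ thus depend only on the sum of the entries of $v$. Under $P$ we may therefore replace $v$ by $\tau(E)\mathbf 1$. This gives

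$$
JE=\chi_{c^*}PE+\tau(E)\,(\chi_\kappa U-\gamma PI),
\tag{7}
$$

which is (4).

**Read off.** The matrices $\psi$ and $\psi^{(k)}$ lie in $V$, while $Pe=0$. Moreover, $\tau(\psi^{(k)})=0$ and $\chi_{c^*}+\chi_\kappa\tau(\psi)=\chi_{c^*}+\chi_\kappa-\rho\gamma=\chi$. Hence (4) yields

$$
J\psi^{(k)}=\chi_{c^*}\psi^{(k)},\qquad J\psi=\chi\psi,\qquad Je=\chi_\kappa\tau(e)\psi,
$$

and (5) follows.

If $K=N/2+1$, then $\rho=1$ and $PI=I\in V$, which gives item 1. If $c^*=1$, then $h_0=h_1$ almost surely, so $\gamma=0$, which gives item 2. ∎

*Proof of Lemma 3.1.* Let $T$ be one of the matrices $T^{(\ell)}_{i,d}$, and let $A$ be symmetric. Independence of the weights gives

$$
D\,\mathbb E[TAT^\top]=\frac{\sigma^2}{N^2}\sum_{k=0}^{K-1}c_k\big(C_kAC_k^\top+S_kAS_k^\top\big).
$$

The $(\alpha,\alpha')$ entry of the matrix in parentheses is

$$
\sum_{\beta,\beta'}A_{\beta,\beta'}\cos\big(\theta^{(k)}_{\alpha,\alpha'}-\theta^{(k)}_{\beta,\beta'}\big)=\langle A,C_k\rangle\cos\theta^{(k)}_{\alpha,\alpha'},
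$$

because $\langle A,S_k\rangle=0$. By (2),

$$
D\,\mathbb E[TAT^\top]=\sigma^2PA .
\tag{8}
$$

In (1), the matrices $T^{(\ell)}_{i,d}$ and the bias are centered, independent of each other, and independent of the preceding layer. All cross terms in the covariance vanish. Taking $A=\mathbb E[\phi(h)\phi(h)^\top]$ with $h\sim\mathcal N(0,\Sigma)$, we get $\mathcal C(\Sigma)=\sigma^2PA+\sigma_b^2U=P\mathcal G(\Sigma)$. ∎

*Proof of Lemma 3.2.* A fixed point of $P\circ\mathcal G$ lies in $V$. The matrix (3) lies in $V$ exactly when $c^*=1$ or $K=N/2+1$. In the first case $\mathcal G(\Sigma^*)$ is a multiple of $U$, and in the second it is a combination of $I$ and $U$. In both cases it lies in $V$, so $\mathcal C(\Sigma^*)=\mathcal G(\Sigma^*)$. ∎

**Lemma A.1 (Price's formula).** *Let $f\in C^2(\mathbb R^N)$, with $f,\nabla f,\nabla^2f$ of at most exponential growth. Let $\Sigma$ and $\Sigma+E$ be positive semidefinite, possibly singular. As $E\to0$,*

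$$
\mathbb E_{\mathcal N(0,\Sigma+E)}f-\mathbb E_{\mathcal N(0,\Sigma)}f=\tfrac12\big\langle E,\ \mathbb E_{\mathcal N(0,\Sigma)}\nabla^2f\big\rangle+o(\|E\|).
$$

*Proof.* Take independent $X\sim\mathcal N(0,\Sigma)$ and $Y\sim\mathcal N(0,\Sigma+E)$, and put $Z_t=\sqrt{1-t}\,X+\sqrt t\,Y$. Write $X$ and $Y$ as linear images of standard Gaussian vectors and integrate by parts. For $0<t<1$, this gives

$$
\frac{d}{dt}\mathbb Ef(Z_t)=\frac12\mathbb E\Big[\nabla f(Z_t)\cdot\Big(\frac{Y}{\sqrt t}-\frac{X}{\sqrt{1-t}}\Big)\Big]=\frac12\big\langle E,\ \mathbb E\nabla^2f(Z_t)\big\rangle .
$$

The vector $Z_t$ has the law of $(\Sigma+tE)^{1/2}z$ with $z$ standard Gaussian. By dominated convergence, $\mathbb E\nabla^2f(Z_t)\to\mathbb E\nabla^2f(X)$ as $E\to0$, uniformly in $t$. Integrating over $t\in[0,1]$ proves the claim. ∎

## B Proof of Theorem 3.5

*Proof.* Write $\odot$ for the entrywise product. The chain rule applied to (1) gives

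$$
g^{(\ell)}_{:,i}=\phi'\big(H^{(\ell)}_{:,i}\big)\odot\sum_{d=1}^D\big(T^{(\ell+1)}_{i,d}\big)^\top g^{(\ell+1)}_{:,d}.
$$

Transposing $T$ only changes the sign of $\Xi$, so (8) also holds for $T^\top$. By the independence in the mean-field model,

$$
\tilde\Sigma^{(\ell)}=\sigma^2\mathbb E\big[\phi'(h)\phi'(h)^\top\big]\odot P\tilde\Sigma^{(\ell+1)}
=\big(\chi_{c^*}U+(\chi_1-\chi_{c^*})I\big)\odot P\tilde\Sigma^{(\ell+1)} .
$$

If $c^*=1$, then $\chi_1=\chi_{c^*}$, so each backward step is the map $\chi_{c^*}P$. If $c^*<1$, then $I\in V$ by Lemma 3.2. Each step then annihilates $\tilde e$, multiplies $I$ by $\chi_1$, and multiplies $C_k-I$ by $\chi_{c^*}$. Both formulas follow. ∎

## C Discussions on ReLU and degenerate parameters

**ReLU activation.** The only use of $\phi''$ was in deriving (6), which we now verify for ReLU. We take $q^*>0$, since the constants involve $\phi'(0)$ and are undefined when $q^*=0$.

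Let $x,y$ be centered and jointly Gaussian, with variances $a,b>0$ and correlation $\cos\omega$, where $0\le\omega\le\pi$. The formula of Cho and Saul (2009) states that

$$
\mathbb E[\phi(x)\phi(y)]=\tfrac12\mathbb E[xy]+\frac{\sqrt{ab}}{2\pi}(\sin\omega-\omega\cos\omega).
$$

The diagonal equation of $\mathcal G(\Sigma^*)=\Sigma^*$ forces $\sigma^2\le2$. Subtracting the off-diagonal equation gives

$$
\Big(1-\frac{\sigma^2}2\Big)(1-c^*)=-\frac{\sigma^2}{2\pi}(\sin\omega-\omega\cos\omega),\qquad \cos\omega=c^*.
$$

The right side is negative unless $\omega=0$, so $c^*=1$.

At $\Sigma^*+E$, every pair of coordinates then has $\omega=O(\|E\|^{1/2})$, and hence $\sin\omega-\omega\cos\omega=O(\|E\|^{3/2})$. Thus (6) holds with $\chi_{q^*}=\chi_{c^*}=\sigma^2/2$ and $\chi_\kappa=0$. Both theorems follow as before, with $J=\frac{\sigma^2}{2}P$.

**Degenerate parameters.** When $c^*<1$, the matrix $\psi$ may be undefined or may fail to complete a basis of $V$. Equation (7) holds regardless. Put $W=\chi_\kappa U-\gamma PI$, so that $JW=\chi W$. Induction on $\ell\geq1$ gives, for every $E$,

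$$
J^\ell E=\chi_{c^*}^\ell\,PE+\Big(\chi^{\ell-1}\tau(E)+\tau(PE)\sum_{j=1}^{\ell-1}\chi_{c^*}^{\,j}\,\chi^{\ell-1-j}\Big)W .
$$

This describes the linearized dynamics at every fixed point of the form (3), with no condition on the constants.
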